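# On the number of modes of a mixture with an arbitrary kernel

Claude

*Autonomous unpublished manuscript*

**Abstract**

Carreira-Perpiñán and Williams conjectured that a mixture of $M$ isotropic Gaussians has at most $M$ modes, and suggested that certain other kernels might typically obey the same bound. The bound is known to be true on the line, for Gaussian and Student kernels, and false for Gaussians in the plane. We prove that no choice of smooth kernel can repair it. In every dimension $D\ge2$ and for every smooth kernel, symmetric or not, some mixture of shifted and scaled copies has more modes than components. The number of components needed is bounded in terms of $D$ alone.

Equal scales suffice when $D\ge3$, where the bound fails by a factor of order $D!/2^D$. They also suffice in the plane if the kernel is analytic or its Fourier transform has no zeros. Finally, we allow a singularity at the centre and show that a positive radial kernel obeys the bound exactly when it is subharmonic away from its centre.

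**Keywords:** Number of modes, mixture densities, non-Gaussian kernels, kernel density estimation, topological degree.

## 1 Introduction

Mode-based clustering and regression would be simpler with a kernel whose mixtures never have more modes than components. Carreira-Perpiñán and Williams (2003a) conjectured that the Gaussian is such a kernel, and proved this in one dimension. They also exhibited kernels that fail, and closed by raising the possibility that others behave well. Their conjecture was refuted by Duistermaat's example of three Gaussians on an equilateral triangle. That example depends on the shape and symmetry of the Gaussian, so it leaves the underlying question open: does any kernel have the desired property in two or more dimensions?

We show that no smooth kernel does. Since the kernel is arbitrary, we cannot compute a counterexample, and we use the conjectured bound against itself. If it held, a degree argument would let us place the highest modes of a mixture wherever we like. We could then make three of them collide along a shrinking triangle. The resulting maximum is so flat that it can be split into four.

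Section 2 states and proves the main theorem, and section 3 compares it with earlier work. Section 4 classifies the radial kernels that obey the bound. Section 5 gives consequences for mode finding and clustering.

## 2 The theorem

A *kernel* is a probability density $K$ on $\mathbb R^D$. We call it *smooth* if it is infinitely differentiable and, for some $C,\gamma>0$,

$$|\partial^\alpha K(x)|\le C(1+|x|)^{-D-\gamma}\qquad\text{for all } x\in\mathbb R^D,\ |\alpha|\le2. \tag{1}$$

We assume neither symmetry nor unimodality. An *isotropic mixture* with $M$ components is a function

$$p(x)=\sum_{m=1}^M a_mK\Big(\frac{x-\mu_m}{\sigma_m}\Big),\qquad a_m>0,\quad \sigma_m>0,\quad\mu_m\in\mathbb R^D .$$

The word isotropic refers only to the scales being scalars. The mixture is *homoscedastic* if all scales are equal, and we then take $\sigma_m=1$. Positive factors do not affect modes. We therefore leave $p$ unnormalised, and in this section we rescale $K$ so that $\max K=1$.

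A *mode* is a point of local maximum at which $p>0$. We also use a more demanding way of counting, under which a plateau or ridge counts only once. A *hill* of a continuous function $p$ is a compact set $H$ with $\max_Hp>\max_{\partial H}p$. We say that $p$ has $n$ *separated modes* if it has $n$ pairwise disjoint hills. A small ball around a strict local maximum is a hill, and a hill survives any perturbation whose oscillation on it is small enough.

Throughout, $q=\binom{D+16}{D}$ is the dimension of the space of polynomials of degree at most 16.

**Theorem 2.1.** *Let $K$ be any smooth kernel in dimension $D\ge2$.*

1. *Some isotropic mixture with $M\le q+3$ components has at least $M+1$ separated modes.*
2. *If $D\ge3$ and $c<\frac{13}{9}\cdot\frac{D!}{2^D}$, some homoscedastic mixture with $M$ components has more than $cM$ separated modes. This threshold equals $13/12$ for $D=3$ and increases with $D$.*
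3. *If $K$ is real analytic, or if its Fourier transform has no real zero, some homoscedastic mixture has more modes than components. In the analytic case $M\le q+3D+3$ components suffice.*

In part 3 the proof yields either $M+1$ separated modes or a mixture with infinitely many modes. We have not tried to optimise the bounds on $M$.

### 2.1 Necessity of the conditions

The condition $D\ge2$ cannot be dropped. On the line, mixtures with arbitrary scales have at most $M$ modes if $K$ is Gaussian (Carreira-Perpiñán and Williams, 2003a) or a Student density (Duan, 2026; Oliveira, 2026). Some regularity is also needed: section 4 gives unbounded kernels that obey the bound in dimension $D\ge2$.

### 2.2 The translates of a kernel span all Taylor polynomials

**Lemma 2.2.** *Let $P$ be a nonzero real polynomial. Then $P(\partial)K$ is not identically zero. If $P(0)=0$, it takes both signs.*

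*Proof.* If $P(\partial)K\equiv0$, then $P(i\xi)\hat K(\xi)\equiv0$. Since $\hat K\ne0$ near the origin, this forces $P=0$.

Suppose now that $P(0)=0$ and, say, $P(\partial)K\ge0$. Let $\chi\ge0$ be smooth, compactly supported and equal to 1 near the origin. Integration by parts gives

$$\int\chi(x/L)\,P(\partial)K\,dx=\int K\,P(-\partial)[\chi(x/L)]\,dx=O(1/L).$$

Letting $L\to\infty$ gives $P(\partial)K\equiv0$, which we have excluded. □

Call a family of smooth functions *rich at $x$* if their Taylor polynomials of degree 16 at $x$ span all polynomials of degree at most 16. The translates $K(\cdot-\mu)$, $\mu\in A$, fail to be rich at $0$ exactly when some nonzero $P$ of degree at most 16 satisfies

$$(P(\partial)K)(-\mu)=0\qquad\text{for all }\mu\in A. \tag{2}$$

By lemma 2.2, some $q$ translates are rich at $0$. Richness of a finite family of components persists under small changes of the centres and of $x$.

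### 2.3 A flat maximum can be split into four

Call a local maximum *flat* if it is not strict, or if the Hessian there has a null space of dimension at least 2.

**Lemma 2.3.** *Let a smooth function $p$ have a flat local maximum at $x_0$. Let $E$ be the linear span of a finite family that is rich at $x_0$. For every neighbourhood of $x_0$ there are arbitrarily small $v\in E$ such that $p+v$ has four disjoint hills in that neighbourhood.*

*Proof.* Take $x_0=0$. By richness there is a linear map $Q\mapsto v_Q\in E$, defined on polynomials of degree at most 16, such that

$$|v_Q(x)-Q(x)|\le C'\|Q\|\,|x|^{17}\qquad(|x|\le1). \tag{3}$$

Work in a ball $|x|\le r\le1$ that lies in the given neighbourhood and on which $p\le p(0)$.

*The maximum is not strict.* Choose nonzero points $y_1,\dots,y_4$ with $p(y_i)=p(0)$, whose norms $r_i$ satisfy $r_1<r/2$ and $r_{i+1}<r_i/4$. Put

$$Q(x)=-\prod_{j=1}^4(|x|^2-r_j^2)^2 .$$

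The shells $H_i=\{r_i/2\le|x|\le2r_i\}$ are disjoint. We have $Q(y_i)=0$, whereas $Q\le-(3/16)^8r_i^{16}$ on $\partial H_i$. The error in (3) is $O(r_i^{17})$ on $H_i$. So if $r_1$ was chosen small enough, $v_Q(y_i)>\max_{\partial H_i}v_Q$ for each $i$. Each $H_i$ is then a hill of $p+\epsilon v_Q$ for every $\epsilon>0$.

*The null space has dimension at least 2.* Choose orthonormal coordinates in which it contains $e_1$ and $e_2$. Let $w(x)=x_1^3-3x_1x_2^2$, and let $v_1,v_2,v_3\in E$ correspond to $-|x|^4$, $w$ and $-|x|^2$. Shrink $r$ so that $v_1\le-|x|^4/2$ and $|v_2-w|\le|x|^4$ on the ball. For $0<\epsilon_2\le r\epsilon_1/8$, the function $u=p+\epsilon_1v_1+\epsilon_2v_2$ satisfies

$$u(x)\le p(0)-\tfrac14\epsilon_1|x|^4+\epsilon_2w(x)\qquad(|x|\le r).$$

The set $\{w>0,\ |x|<r\}$ consists of three open wedges, and this inequality shows that $u\le p(0)$ on their boundaries.

Each wedge contains the points $te$, $0<t<r$, for some unit vector $e$ in the span of $e_1,e_2$. The first two derivatives of $t\mapsto p(te)$ vanish at $0$. So does the third, because $0$ is a maximum. Hence

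$$u(te)=p(0)+\epsilon_2w(e)t^3+O(t^4)>p(0)$$

for small $t>0$. For small $\delta>0$, the part of each wedge where $u\ge p(0)+\delta$ is therefore a hill. These three hills are disjoint and avoid the origin.

Finally, $\nabla u(0)=0$ and $\nabla^2u(0)=\nabla^2p(0)$ is negative semidefinite. For small $\epsilon_3>0$, the function $u+\epsilon_3v_3$ keeps the three hills and has a strict local maximum at $0$. □

We will apply this with $E$ spanned by components of a mixture $p$. A small $v\in E$ merely changes the weights, so $p+v$ is a mixture with the same components.

### 2.4 If the bound holds, the modes can be placed at will

We need this fact in two settings. The first is that of homoscedastic mixtures, which is the case $R=\infty$ below. In the second, the components move over a fixed background and are confined to a ball of radius $R$. They shrink as they approach its boundary, which thus plays the role of infinity.

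For $0<R\le\infty$ and $|\mu|<R$, put

$$\sigma(\mu)=\min(1,R-|\mu|),\qquad k_\mu(x)=K\Big(\frac{x-\mu}{\sigma(\mu)}\Big),\qquad G=\{x:|x|<2R\}.$$

Fix a smooth *background* $g$ with $|g|\le1/8$ on $\bar G$, and take $g=0$ if $R=\infty$. An *$n$-sum* is a function

$$F=g+\sum_{m=1}^na_mk_{\mu_m},\qquad0<a_m<2,\quad|\mu_m|<R.$$

Consider the following hypothesis.

> $(B_M)$ For every $n\le M$, every $n$-sum has at most $n$ points of local maximum in $G$ with value greater than $1/2$.

**Lemma 2.4.** *Let $z_1,\dots,z_M$ be distinct points, $M\ge2$. There is a finite $R_0$, depending only on $K$ and these points, with the following property. If $R_0\le R\le\infty$ and $(B_M)$ holds, then for every $t\in(0,1]$ some $M$-sum satisfies*

$$F\le1\text{ on }G,\qquad F(tz_1)=\dots=F(tz_M)=1.$$

*Proof.* Choose $\rho$ such that $K(y)<1/(16M)$ for $|y|\ge\rho$. Since $\sigma\le1$, we have two facts:

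- the components centred at distance at least $\rho$ from $x$ contribute less than $1/8$ in total to $F(x)$;
- $k_\mu$ attains its maximum 1 at distance less than $\rho$ from $\mu$.

Let $r$ be a third of the least distance between the $z_m$. Choose $T>1$ with $Tr\ge3\rho$, and put $R_0=T(\max_m|z_m|+r)+1$. For $s\in[t,T]$, let $H_m(s)$ be the closed ball of radius $sr$ about $sz_m$. For each $s$ these balls are disjoint and lie in $\{|x|\le R_0-1\}$.

*Step 1: a system of equations.* Let $\Theta$ be the space of parameters $\theta=(a_m,\mu_m)_{m=1}^M$ with distinct centres, modulo permutations. It is a smooth manifold of dimension $M(D+1)$. Let $W\subset\Theta\times[t,T]$ be the open set on which every $H_m(s)$ is a hill of $F$ with maximum greater than $1/2$.

On $W$, hypothesis $(B_M)$ implies that $F$ has a unique maximiser $\xi_m$ in each ball, and no other local maximum in $G$ with value above $1/2$. By uniqueness, $\xi_m$ depends continuously on $(\theta,s)$. Define

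$$\Phi:W\to\mathbb R^{M(D+1)},\qquad\Phi(\theta,s)=\big(F(\xi_m)-1,\ \xi_m-sz_m\big)_{m=1}^M .$$

We claim that the zero set of $\Phi$ is

$$Z=\{(\theta,s)\in\Theta\times[t,T]:\ F\le1\text{ on }G,\ F(sz_m)=1\text{ for all }m\}.$$

Indeed, $F<1/4$ on $\partial G$, or $F\to0$ at infinity if $R=\infty$. So when $\Phi=0$, the maximum of $F$ over $\bar G$ is attained at some $\xi_m$ and equals 1. Conversely, at a point of $Z$ the $sz_m$ are the only maximisers in $G$, by $(B_M)$. Each ball is then a hill and $\Phi=0$.

*Step 2: $Z$ is compact.* Evaluating $F\le1$ at a peak of $k_{\mu_m}$ gives $a_m\le9/8$. From any sequence in $Z$, extract a subsequence along which $s$ and the weights converge, and each centre either converges in $\{|\mu|<R\}$ or satisfies $|\mu_m|\to R$.

A component of the last kind tends to zero, with its first two derivatives, uniformly on $\{|x|\le R_0-1\}$. For $R=\infty$ this is immediate from (1), and holds on every bounded set. For finite $R$, (1) bounds these derivatives by a constant times $\sigma(\mu_m)^{D+\gamma-2}$, which tends to $0$.

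Discard these components and those whose weight tends to zero, and merge those whose centres have the same limit. What remains converges to a function $F^*$ with $F^*\le1$ on $G$ and $F^*(sz_m)=1$ for all $m$. Its weights are again at most $9/8$, so it is an $n$-sum with $n\le M$. It has $M$ maximisers, so $(B_M)$ forces $n=M$. Nothing was discarded or merged, and the limit lies in $Z$.

*Step 3: the degree at $s=T$.* If $(\theta,T)\in Z$, each point $Tz_m$ has a centre within distance $\rho$, since otherwise $F(Tz_m)<1/4$. These points are at least $9\rho$ apart, so we can label the centres with $|\mu_m-Tz_m|<\rho$. Then $1=F(Tz_m)\le a_m+1/4$. Hence all zeros with $s=T$ lie in the interior of

$$U=\{\theta:\ |a_m-1|\le1/3,\ |\mu_m-Tz_m|\le2\rho\text{ for all }m\},$$

which is a product of closed intervals and balls embedded in $\Theta$.

Let $\theta\in U$. On $H_m(T)$ we have $-1/8\le F-a_mk_{\mu_m}<1/4$, and this ball contains a peak of $k_{\mu_m}$. So the maximum of $F$ on it exceeds $1/2$ and is within $1/4$ of $a_m$. At points of $H_m(T)$ at distance at least $\rho$ from $\mu_m$, which include its boundary, $F<1/4$. Thus $(\theta,T)\in W$, and

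$$|F(\xi_m)-a_m|<1/4,\qquad|\xi_m-\mu_m|<\rho.$$

The linear homotopy from $\Phi(\cdot,T)$ to the map $\theta\mapsto(a_m-1,\mu_m-Tz_m)_m$ therefore has no zero on $\partial U$. So $\Phi(\cdot,T)$ has degree 1 on $U$.

*Step 4: continuation.* We use the standard argument for degree modulo 2 (Milnor, 1965). Suppose $Z$ has no point with $s=t$. Take a relatively compact neighbourhood of $Z\cup(U\times\{T\})$ in $W$ whose closure avoids $s=t$. On it, approximate $\Phi$ uniformly by a smooth map for which $0$ is a regular value, also of the restriction to $s=T$. For a close enough approximation, the zero set is a compact one-dimensional manifold whose boundary consists of the zeros with $s=T$. By step 3 their number is odd, which is impossible. □

**Corollary 2.5.**

*(a) Take the points $0,e_1,e_2$ and $R=R_0$. If $(B_3)$ holds, some $n$-sum with $n\le3$ has a flat local maximum at $0$.*

*(b) Suppose that every homoscedastic mixture with $n\le N+3$ components has at most $n$ modes. For any distinct nonzero $d_1,\dots,d_N$, there is a homoscedastic mixture $p\le1$ with at most $N+3$ components such that $p(0)=p(d_1)=\dots=p(d_N)=1$ and the maximum at $0$ is flat.*

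*Proof.* For small $t>0$, lemma 2.4 gives a sum $F_t\le1$ that equals 1 at $0,te_1,te_2$, and in case (b) also at the $d_i$. In case (b) we apply the lemma directly to these $N+3$ points, with $R=\infty$. Since $\nabla F_t$ vanishes at $0$ and at $te_j$,

$$\int_0^1\nabla^2F_t(\tau te_j)\,e_j\,d\tau=0\qquad(j=1,2).$$

Let $t\to0$ and pass to a limit $F^*$ as in step 2, now allowing components to be lost. It satisfies $F^*\le1$ on $G$ and equals 1 at $0$ and, in case (b), at the $d_i$. The convergence is in $C^2$ near the origin, so $\nabla^2F^*(0)e_1=\nabla^2F^*(0)e_2=0$. □

### 2.5 The bound fails for every smooth kernel

To apply lemma 2.3 we need a rich family of components, each of which brings a mode of its own. Components of very different widths provide one.

**Lemma 2.6.** *There is an isotropic mixture $b$ whose $q$ components are rich at $0$, and which has $q$ disjoint hills not containing $0$.*

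*Proof.* Let $S=\{K=1\}$, a compact set. If $P(\partial)K$ vanishes outside $S$, then it equals $P(0)$ times the indicator of the interior of $S$. Being continuous, it vanishes everywhere. By lemma 2.2 there is therefore a finite set $Y$, disjoint from $S$, such that the functions $K(y+\cdot)$, $y\in Y$, are rich at $0$. The functions $K(y+\cdot/s)$, $y\in Y$, are then rich at $0$ for every $s>0$. For small $\delta>0$, the set $H=\{K\ge1-\delta\}$ is a hill of $K$ disjoint from $Y$.

Suppose we have $i<q$ components, with linearly independent Taylor polynomials at $0$, whose sum has $i$ disjoint hills avoiding $0$. Add the component $K(y+x/s)$, with $y\in Y$ and $s$ large. It is nearly constant on the old hills, so they survive. The set $s(H-y)$ recedes to infinity, where the old components are uniformly small, so it is a new hill. Fix an $s$ that is large enough for all $y\in Y$. Then choose $y$ so that the new Taylor polynomial is independent of the old ones. Induction from $i=0$ finishes the proof. □

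*Proof of theorem 2.1, part 1.* Suppose that no isotropic mixture with at most $q+3$ components has more separated modes than components.

Multiply the mixture $b$ of lemma 2.6 by a constant so that, on each of its hills, the maximum exceeds the boundary maximum by more than 6. Its components are rich throughout some ball about $0$ that misses the hills. Take $R=R_0$ as in corollary 2.5(a). For large $s$:

- the background $g(x)=b(x/s)-b(0)$ satisfies $|g|\le1/8$ on $\bar G$;
- the components of $b(\cdot/s)$ are rich at every point of $G$;
- the $q$ hills of $b(\cdot/s)$ lie outside $\bar G$.

Let $F$ be an $n$-sum with this background and $n\le3$. Then $p=F+b(0)$ is an isotropic mixture with $q+n$ components. The $n$ added components contribute between 0 and 6 at every point, so $p$ has $q$ disjoint hills outside $\bar G$.

It follows that $F$ has no flat local maximum in $G$. Otherwise lemma 2.3 would give a small change of weights producing $q+4$ disjoint hills.

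In particular, all local maxima of $F$ in $G$ are strict. There are at most $n$ of them, since otherwise $p$ would have $q+n+1$ disjoint hills. So $(B_3)$ holds. Corollary 2.5(a) now produces a flat local maximum at $0$, a contradiction. □

### 2.6 Equal scales suffice for $D\ge3$

**Lemma 2.7.** *If a polynomial $Q$ of degree at most $n$ has $J\ge1$ disjoint hills, then so does some homoscedastic mixture with fewer than $\binom{n+D}{D}$ components.*

*Proof.* Let $V$ be the space of polynomials of degree at most $n$ without constant term. We may assume $Q\in V$. Let $\tau_\mu\in V$ be the Taylor polynomial of $K(\cdot-\mu)$ at $0$, with its constant term removed. By the second statement of lemma 2.2, the $\tau_\mu$ lie in no closed half-space through the origin. So they generate $V$ as a convex cone, and finitely many of them already do. Fix such a finite set.

For $0<\delta\le1$, the polynomial $\delta^nQ(x/\delta)$ has bounded coefficients. By Carathéodory's theorem it is a positive combination of linearly independent members of the finite set. There are at most $\dim V$ of these, and their weights are bounded independently of $\delta$. The corresponding mixture satisfies

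$$p_\delta(x)=p_\delta(0)+\delta^nQ(x/\delta)+O(|x|^{n+1})\qquad(|x|\le1),$$

uniformly in $\delta$. Hence $\delta^{-n}(p_\delta(\delta x)-p_\delta(0))\to Q(x)$ uniformly on compact sets. For small $\delta$, the mixture $p_\delta$ has $J$ disjoint hills. □

*Proof of theorem 2.1, part 2.* We use the following theorem of Bihan (2003): there are nonsingular real algebraic surfaces of degree $n$ in $\mathbb{RP}^3$ with at least $(13/36-o(1))n^3$ connected components, as $n\to\infty$.

By Harnack's bound for plane curves, a generic plane meets only $O(n^2)$ of these components. Send such a plane to infinity, and let $Q_3$ be the resulting affine equation. The remaining components are disjoint compact surfaces in $\mathbb R^3$. They cut out as many bounded regions, and $Q_3$ is nonzero inside each region and zero on its boundary. After changing the sign of $Q_3$ if necessary, it is positive in at least half of the regions. So $Q_3$ has at least $(13/72-o(1))n^3$ disjoint hills.

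For even $n$, put

$$Q(x)=Q_3(x_1,x_2,x_3)-\sum_{d=4}^D\prod_{i=1}^{n/2}(x_d-i)^2 .$$

For a sum of functions of separate variables, products of hills are hills. So $Q$ has at least $(13/72-o(1))\,n^3(n/2)^{D-3}$ disjoint hills. Lemma 2.7 realises them with at most $(1+o(1))n^D/D!$ components. The ratio of these two expressions tends to $\frac{13}{9}D!/2^D$. □

For $D\ge4$ the bound is already refuted without Bihan's theorem: using the product polynomial in every coordinate gives the ratio $D!/2^D\ge3/2$. In the plane this count cannot work. By Bézout's theorem and an index count, a polynomial of degree $n$ in two variables has at most $n(n-1)/2$ disjoint hills, which is less than $\dim V$.

### 2.7 Equal scales in the plane

We now prove part 3 of theorem 2.1. The argument is valid for every $D\ge2$.

Suppose that homoscedastic mixtures have no more modes than components. In the analytic case we assume this only up to $q+3D+3$ components. It is enough to choose $d_1,\dots,d_N$ so that the components of the mixture in corollary 2.5(b) are rich at $0$. Indeed, that mixture has finitely many modes, so the $d_i$ are strict maxima. Lemma 2.3 then gives $N+4$ separated modes with at most $N+3$ components, a contradiction.

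*Kernels whose Fourier transform has no zeros.* Let $d_1,d_2,\dots$ be a dense sequence of distinct nonzero points. Write the mixture obtained from the first $N$ of them as $p_N=K*\nu_N$, where $\nu_N$ is a finite positive measure.

Since $p_N\le1$ and $K\ge1/2$ on some ball, the mass that $\nu_N$ gives to a unit ball is bounded, uniformly in $N$ and in the ball. A subsequence therefore converges vaguely to a measure $\nu$ with the same bound. By (1), $K*\nu$ is continuous and is the pointwise limit of $p_N$ along this subsequence. It equals 1 on a dense set, so $K*\nu\equiv1$.

For a continuous compactly supported $\varphi$, the function $u=\varphi*\nu-\int\varphi/\int K$ is bounded and continuous, and $K*u=0$. Wiener's theorem states that the translates of $K$ span a dense subspace of $L^1$ when $\hat K$ has no zeros (Rudin, 1991, ch. 9). Hence $u=0$ for every $\varphi$, and $\nu$ is a positive multiple of Lebesgue measure.

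Choose $q$ translates that are rich at $0$, and small open balls about their centres within which richness persists. Far enough along the subsequence, $\nu_N$ has an atom in each ball. The components of $p_N$ are then rich at $0$. □

*Analytic kernels.* Put $N=q+3D$ and $M=N+3$. Choose $\rho$ such that $K(y)<1/M^2$ for $|y|\ge\rho$. Let $\mathcal D\subset\mathbb R^{ND}$ be the open set of tuples $d=(d_1,\dots,d_N)$ of nonzero points with mutual distances greater than $2\rho$. We show that almost every $d\in\mathcal D$ works.

Let $d\in\mathcal D$. Suppose $p$ has $n\le M$ components, weights $a_m\le1$, and $p(d_i)=1$ for all $i$. For each $i$, some centre $\mu_{m(i)}$ satisfies $K(d_i-\mu_{m(i)})\ge1/M$. It lies within $\rho$ of $d_i$, so $K(d_j-\mu_{m(i)})<1/M^2$ for $j\ne i$. By diagonal dominance,

$$\text{the }N\times n\text{ matrix }\big(K(d_i-\mu_m)\big)\text{ has rank }N. \tag{4}$$

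For $n\le M$ and $L\in\mathbb N$, let $\mathcal S_{n,L}$ be the set of tuples $(P,\mu,a,d)$ such that:

- $P$ is a polynomial of degree at most 16 with unit coefficient norm;
- $|\mu_m|\le L$, $0<a_m\le1$ and $(P(\partial)K)(-\mu_m)=0$ for $m=1,\dots,n$;
- $d\in\mathcal D$ and $|d_i|<L$ for all $i$;
- $p=\sum_ma_mK(\cdot-\mu_m)$ satisfies $p\le1$ on $\{|x|\le L\}$, and $p(d_i)=1$ for all $i$.

This set is definable in the o-minimal structure $\mathbb R_{\rm an}$, that is, it is globally subanalytic. We use three standard facts about such sets (van den Dries and Miller, 1996). They are finite unions of $C^1$ cells. Projections do not increase their dimension. Their dimension is at most that of a projection plus the largest dimension of a fibre.

By lemma 2.2, each $P(\partial)K$ is a nonzero analytic function, so its zero set has dimension at most $D-1$. The pairs $(P,\mu)$ therefore range over a set of dimension at most $q-1+n(D-1)$.

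Fix $(P,\mu)$ and consider a $C^1$ cell of the fibre. Differentiate $p(d_i)=1$ along a tangent vector $(\dot a,\dot d)$. Since $\nabla p(d_i)=0$, we obtain

$$\sum_mK(d_i-\mu_m)\,\dot a_m=0\qquad(i=1,\dots,N).$$

By (4), the projection $(a,d)\mapsto a$ has rank at most $n-N\le3$ on the cell. Its fibres are finite, because each $p$ has finitely many modes. The constant rank theorem, applied where the rank is largest, shows that the cell has dimension at most 3. Altogether,

$$\dim\mathcal S_{n,L}\le q-1+(N+3)(D-1)+3=ND-1.$$

The projections to $\mathcal D$ of the countably many sets $\mathcal S_{n,L}$ thus have measure zero. Choose $d$ outside all of them. The mixture of corollary 2.5(b) has weights at most 1, because $p\le1$. So its centres cannot satisfy (2) for any nonzero $P$ of degree at most 16, and its components are rich at $0$. □

## 3 Related results

### 3.1 Gaussian mixtures

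The one-dimensional bound is due to Silverman (1981) for equal scales and to Carreira-Perpiñán and Williams (2003a) in general. Duistermaat's triangle, with three components and four modes, was studied by Carreira-Perpiñán and Williams (2003b). Okahara and Kobayashi (2026) show that four is the maximum for three homoscedastic components. Edelsbrunner et al. (2013) obtained superlinearly many modes in growing dimension. Améndola et al. (2020) gave bounds for general covariances, and Améndola and Rodriguez (2026) proved that the number of modes is finite. These results rest on the explicit form of the Gaussian. Theorem 2.1 is concerned with what holds for every kernel.

### 3.2 Other kernels

Scale-space theory singles out the Gaussian as the kernel that creates no modes on the line as the scale grows (Babaud et al., 1986; Yuille and Poggio, 1986). Hall et al. (2004) study mode creation by other kernels, and Carreira-Perpiñán (2015) surveys the examples. Creating a mode does not imply exceeding the number of components, so these results do not decide our question.

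The Cauchy kernel shows the difference. It creates modes, yet it obeys the bound on the line, like every Student kernel. This follows from a conjecture of Gabrielov et al. (2007) on point charges, proved by Duan (2026) and Oliveira (2026). In higher dimension, Alexandrovich et al. (2013) showed that two Student components with equal dispersion and degrees of freedom have at most two modes.

### 3.3 Sources of the methods

Prescribing the heights of the maxima of a sum of translates is the theme of the one-dimensional theory of Fenton (2000) and Farkas et al. (2021), which assumes concavity of the kernel on each side of its centre. Lemma 2.4 is in that spirit, but it also prescribes locations, and the bound on the number of modes replaces concavity. The use of Carathéodory's theorem in lemma 2.7 is the one familiar from cubature (Tchakaloff, 1957). The conclusion resembles the theorem of Mairhuber (1956), by which the zero-counting property of Chebyshev systems has no counterpart in the plane, although our proof does not use it.

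## 4 Radial kernels

Kernels such as $e^{-|x|}$ are not smooth at the centre. For positive radial kernels we can allow any such singularity and decide exactly when the bound holds. Let $K(x)=\phi(|x|^2)$, where $\phi$ is positive, nonincreasing and $C^3$ on $(0,\infty)$, and $\phi(0)=\phi(0+)\le\infty$. Assume that $K$ and $\nabla^2K$ tend to $0$ at infinity. A point where $p=\infty$ counts as a mode.

The proof starts from Duistermaat's triangle. It also uses the configuration $\pm re_d$, which Coletti et al. (2023) applied to inverse-square sources.

**Theorem 4.1.** *For such a kernel in dimension $D\ge2$, the following are equivalent.*

1. *No isotropic mixture has more modes than components.*
2. *No homoscedastic mixture has more modes than components.*
3. *$\Delta K\ge0$ on $\mathbb R^D\setminus\{0\}$.*

*They all fail if $K$ is bounded.*

*Proof.* Clearly 1 implies 2.

*3 implies 1.* A mixture is subharmonic away from its centres. If it had a mode elsewhere, it would be constant on a ball, and every component would be harmonic there. On this ball, component $m$ would equal $\alpha_m+\beta_m\Gamma(x-\mu_m)$, where $\Gamma=-\log|x|$ for $D=2$ and $\Gamma=|x|^{2-D}$ otherwise.

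The function $r^{D-1}\partial_rK$ is nonpositive and nondecreasing. If it vanished at some radius, $K$ would be a positive constant beyond that radius. Hence every $\beta_m>0$. But then $\sum_m\beta_m\Gamma(x-\mu_m)$ is analytic and unbounded on the connected complement of the centres, so it is not constant on any ball. Thus every mode is a centre.

*2 implies 3 when $K$ is unbounded.* Suppose $\Delta K<0$ at radius $r$. Place equal components at the $2D$ points $\pm re_d$. Each centre is a mode. At the origin the gradient vanishes, and by symmetry the Hessian is a multiple of the identity with negative trace. This gives $2D+1$ modes.

*2 fails when $K$ is bounded.* We place all centres in a plane, identified with $\mathbb C$. As $\phi$ is nonincreasing, a mode within this plane is a mode in $\mathbb R^D$. Let $T_r(z)$ be the sum of three unit-weight components centred at the cube roots of $r^3$, and put $\Lambda(u)=(u\phi'(u))'$. Taylor expansion gives

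$$T_r(z)=3\phi(r^2)+3\Lambda(r^2)|z|^2-r^3\phi'''(r^2)\operatorname{Re}z^3+o(|z|^3). \tag{5}$$

Since $\phi$ is bounded, the nonpositive function $u\phi'(u)$ tends to zero along some sequence $u\to0$ and along some sequence $u\to\infty$. It does not vanish on any half-line. So $\Lambda$ is negative somewhere, and positive at arbitrarily large arguments. Choose $r_0$ such that $\Lambda(r_0^2)=0$ and $\Lambda(r^2)<0$ for $r$ slightly below $r_0$.

By symmetry, modes other than the origin come in triples. If the origin is one of several global maximisers of $T_{r_0}$, there are already four modes. If it is not a global maximiser, take $r$ slightly below $r_0$. The origin is then a mode of $T_r$ by (5), while the global maximum lies elsewhere. Again there are four modes.

It remains to treat the case in which the origin is the unique global maximiser, so that the unit disc is a hill of $T_{r_0}$. There are arbitrarily large $s$ with $\Lambda(s^2)>0$ and $\phi'''(s^2)\ne0$. Otherwise $\Lambda$ would be affine and positive either on a bounded interval at whose ends it vanishes, or on a half-line. The first is absurd, and the second contradicts $\Lambda\to0$, which follows from $\nabla^2K\to0$.

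For such an $s$, choose $r<r_0$ with $\Lambda(r^2)+\Lambda(s^2)=0$, in such a way that $r\to r_0$ as $s\to\infty$. Consider the six-component mixture

$$p(z)=T_r(z)+T_s(iz).$$

For large $s$ the unit disc is a hill of $p$, and there are three further hills around the distant centres. By (5), $p$ has no quadratic term at $0$. Its cubic term is nonzero, because the coefficient of $\operatorname{Im}z^3$ is nonzero. So its maximum over the unit disc exceeds $p(0)$.

Now lower the weight of the distant triangle slightly. The origin becomes a strict local maximum, and the maximum over the disc is still attained at three or more other points. This gives seven modes. □

Condition 3 does occur. The symmetric multivariate Laplace density satisfies $\Delta K=2K$ away from the origin.

## 5 Applications

### 5.1 Mode finding

Carreira-Perpiñán and Williams (2003a) search for modes by climbing from every centre. Any such method returns at most $M$ modes, whatever ascent rule it uses. By theorem 2.1 it is incomplete for every smooth kernel once $D\ge2$. The loss can be large even with equal scales. In dimension 10, part 2 gives, for every smooth kernel, a homoscedastic mixture on which the method finds fewer than one mode in 5000.

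### 5.2 Clustering

A kernel for mode clustering should merge nearby points into one mode, and ideally should never produce more modes than there are components. For the kernels of section 4 these two aims are incompatible when $D\ge2$. Those that obey the bound are unbounded, and their modes are exactly the centres at every bandwidth.

## 6 Conclusion

On the line, whether a mixture can have more modes than components depends on the kernel. From dimension two onwards it can for every smooth kernel, so Duistermaat's example reflects no peculiarity of the Gaussian.

Our counterexamples are existence results. They may need unequal weights and their extra modes may be very shallow, so they are consistent with the observation that violations are rare in practice. For equal scales one case of the smooth problem remains open: planar kernels that are not analytic, have a zero in their Fourier transform, and lie outside the class of section 4.

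## References

G. Alexandrovich, H. Holzmann, and S. Ray. On the number of modes of finite mixtures of elliptical distributions. In *Algorithms from and for Nature and Life*. Springer, 2013.

C. Améndola, A. Engström, and C. Haase. Maximum number of modes of Gaussian mixtures. *Information and Inference*, 9(3):587–600, 2020.

C. Améndola and J. I. Rodriguez. A ridgeline correspondence criterion: the number of modes of a Gaussian mixture is finite. arXiv:2608.28558, 2026.

J. Babaud, A. P. Witkin, M. Baudin, and R. O. Duda. Uniqueness of the Gaussian kernel for scale-space filtering. *IEEE Trans. on Pattern Anal. and Machine Intel.*, 8(1):26–33, 1986.

F. Bihan. Asymptotic behaviour of Betti numbers of real algebraic surfaces. *Commentarii Mathematici Helvetici*, 78(2):227–244, 2003.

M. Á. Carreira-Perpiñán. A review of mean-shift algorithms for clustering. arXiv:1503.00687, 2015.

M. Á. Carreira-Perpiñán and C. K. I. Williams. On the number of modes of a Gaussian mixture. Technical Report EDI-INF-RR-0159, University of Edinburgh, 2003a.

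M. Á. Carreira-Perpiñán and C. K. I. Williams. An isotropic Gaussian mixture can have more modes than components. Technical Report EDI-INF-RR-0185, University of Edinburgh, 2003b.

K. Coletti, P. Kalczynski, and Z. Drezner. On the combined inverse-square effect of multiple point sources in multidimensional space. arXiv:2305.02912, 2023.

X. Duan. Critical points of line restrictions of signed point-charge potentials. arXiv:2608.28376, 2026.

H. Edelsbrunner, B. T. Fasy, and G. Rote. Add isotropic Gaussian kernels at own risk: more and more resilient modes in higher dimensions. *Discrete and Computational Geometry*, 49(4):797–822, 2013.

B. Farkas, B. Nagy, and Sz. Gy. Révész. A homeomorphism theorem for sums of translates. arXiv:2112.11029, 2021.

P. C. Fenton. A min-max theorem for sums of translates of a function. *J. Math. Anal. Appl.*, 244(1):214–222, 2000.

A. Gabrielov, D. Novikov, and B. Shapiro. Mystery of point charges. *Proc. London Math. Soc.*, 95(2):443–472, 2007.

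P. Hall, M. C. Minnotte, and C. Zhang. Bump hunting with non-Gaussian kernels. *Annals of Statistics*, 32(5):2124–2141, 2004.

J. C. Mairhuber. On Haar's theorem concerning Chebychev approximation problems having unique solutions. *Proc. Amer. Math. Soc.*, 7:609–615, 1956.

J. Milnor. *Topology from the Differentiable Viewpoint*. University Press of Virginia, 1965.

R. Okahara and K. Kobayashi. Three homoscedastic Gaussian components have at most four modes. arXiv:2610.15369, 2026.

G. Oliveira. Critical points of point charge potentials along lines. arXiv:2609.00336, 2026.

W. Rudin. *Functional Analysis*. McGraw-Hill, second edition, 1991.

B. W. Silverman. Using kernel density estimates to investigate multimodality. *Journal of the Royal Statistical Society, B*, 43(1):97–99, 1981.

V. Tchakaloff. Formules de cubatures mécaniques à coefficients non négatifs. *Bull. Sci. Math.*, 81:123–134, 1957.

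L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Mathematical Journal*, 84(2):497–540, 1996.

A. L. Yuille and T. A. Poggio. Scaling theorems for zero crossings. *IEEE Trans. on Pattern Anal. and Machine Intel.*, 8(1):15–25, 1986.
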